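\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Minimax regret of online distributed generalized Nash equilibrium seeking at every bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players on a network must track the variational generalized Nash equilibrium of a strongly monotone game with time-varying costs and a shared nonlinear convex constraint. For this problem, Lu, Li and Wang stated bounds on dynamic regret and constraint violation over $T$ rounds that are never below order $T^{5/6}$, using real-valued messages. We determine the minimax regret when each link carries $b$ bits per round, for every $b\geq1$. If the equilibria have path length at most $P$, it is of order $1+P\log_{b+1}\big(b+1+T/(1+P)\big)$. The upper bound is attained by a deterministic algorithm. With one-bit messages and no knowledge of $T$ or $P$, this algorithm has regret $\mathcal{O}(1+P\log T)$ and bounded cumulative violation. Given a Slater point, it never violates the constraint. The lower bound holds for randomized algorithms, whatever their violation. In particular, regret linear in $P$ requires bandwidth polynomial in $T/P$.
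\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{eneralized} Nash equilibria (GNEs) describe selfish agents that draw on common resources, as in power grids, communication networks and markets with capacity limits \cite{FK}. In the distributed setting, each agent holds one cost function and one block of the shared constraint, and talks only to its neighbors.

When the costs change and are disclosed only after each decision, the equilibrium has to be tracked online. Lu, Li and Wang \cite{LLW} formulated this problem for strongly monotone games. With $\Theta_T$ the path length of the variational GNEs and $0<\eta<1/2$, their main theorem gives the bound
\begin{equation}\label{old}
\mathcal{O}\big(T^{\frac12+\eta}\sqrt{1+\Theta_T}+T^{1-\frac{\eta}{2}}\big)
\end{equation}
for both dynamic regret and constraint violation. For every $\eta$, this expression is at least $T^{5/6}(1+\Theta_T)^{1/6}$. They left lower bounds and limited bandwidth as open topics. Meng et al.\ \cite{Meng} allowed time-varying constraints, with regret $\mathcal{O}(T^{7/8}+T^{5/6}\sqrt{\Theta_T})$. Bianchi, Benenati and Grammatico \cite{BBG} obtained tracking errors proportional to the drift of the primal-dual solution. They need a Lipschitz pseudo-gradient and full-row-rank affine equality constraints, and have no private constraint sets.

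Bounds linear in the path length are known in simpler settings. They hold for centralized smooth strongly convex optimization \cite{Mok}, and for its distributed version with $\mathcal{O}(\log t)$ exchanges of real vectors in round $t$ \cite{EL}. Related bounds for centralized variational inequalities are in \cite{HSG}. Limited communication has been studied for static optimization \cite{TL,VWW}, static Nash equilibrium seeking \cite{Ren}, and online convex optimization \cite{YLZ}. These results do not cover a moving equilibrium whose constraint is split among the players and whose multiplier may jump in every round.

This paper addresses both open topics of \cite{LLW}. For links that carry $b$ bits per round, we prove that the minimax regret over games with $\Theta_T\leq P$ has order
\begin{equation}\label{rate}
1+P\log_{b+1}\Big(b+1+\frac{T}{1+P}\Big).
\end{equation}
Already for $b=1$, the bound (\ref{old}) improves to $\mathcal{O}(1+\Theta_T\log T)$ for the regret and to $\mathcal{O}(1)$ for a stronger notion of violation. No Slater condition is needed, and no Lipschitz condition on a player's gradient with respect to its own action. The price is local computation: a player solves convex problems involving a previously disclosed cost, whereas the method of \cite{LLW} takes one projected gradient step per round.

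The proofs build on several known ideas. Our outer iteration is a proximal best response, a form of the auxiliary problem principle \cite{Cohen}. Cutting planes with rounded directions were used for distributed optimization in \cite{VWW}. The lower bound encodes a pointer-jumping problem in planar convex sets. Recursive planar constructions of this kind, analyzed by round elimination \cite{MNSW}, are due to Kane et al.\ \cite{KLMY} and Assadi, Karpov and Zhang \cite{AKZ}. We add three ingredients. The first is a cut that shrinks volume by a power of $b$. The second is a potential argument under which the branching of the hard instance need not grow with the number of rounds. The third is a reduction, based on rare events, from communication complexity to the signed regret of one player.

Section \ref{s2} describes the model and the algorithm. Section \ref{s3} contains the upper and lower bounds. Section \ref{s4} compares the algorithm with that of \cite{LLW} on an example, and Section \ref{s5} concludes. The lemmas are proved in the Appendix.

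\emph{\textbf{Notations}}. The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb{B}$, and the all-ones vector is $\mathbf{1}$. Inequalities between vectors and the positive part $[\cdot]_+$ are componentwise. We write
\[
\Lambda(s)=\log_{b+1}(b+1+s),\qquad s\geq0 .
\]
Thus $\Lambda\geq1$, $\Lambda(s^2)\leq2\Lambda(s)$, and $\Lambda(as)\leq\Lambda(s)+\log_2a$ for $a\geq1$.

\section{Problem formulation}\label{s2}

\subsection{Online GNE seeking problem}
There are $n\geq2$ players. Player $i$ has a private set $\Omega_i\subset\R^m$, a private map $g_i:\R^m\to\R^r$, and a cost $J_i^t(x_i,x_{-i})$ in round $t$. Put $\Omega=\prod_i\Omega_i$ and
\[
g(x)=\sum_{i=1}^ng_i(x_i),\qquad \chi_\xi=\{x\in\Omega:g(x)\leq\xi\mathbf{1}\}.
\]
The feasible set is $\chi=\chi_0$, and the pseudo-gradient is $F^t=(\nabla_{x_i}J_i^t)_{i=1}^n$. The first three assumptions come from \cite{LLW}.

\begin{assumption}\label{a1}
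Each $\Omega_i$ is compact and convex, and $\chi\neq\emptyset$. The components of $g_i$, and the functions $J_i^t(\cdot,x_{-i})$ for all $x_{-i}\in\R^{(n-1)m}$, are convex and differentiable. A constant $\kappa\geq1$ bounds $\|x_i\|$, $\|g_i(x_i)\|$ and $\|\nabla_{x_i}J_i^t(x)\|$ on $\Omega$ for all $i,t$.
\end{assumption}

\begin{assumption}\label{a2}
There are $\mu,\ell>0$ such that, for all $i,t$,\\
(i) $\langle F^t(x)-F^t(x'),x-x'\rangle\geq\mu\|x-x'\|^2$ for $x,x'\in\Omega$;\\
(ii) $\nabla_{x_i}J_i^t(x_i,\cdot)$ is $\ell$-Lipschitz on $\R^{(n-1)m}$ for each $x_i\in\Omega_i$.
\end{assumption}

\begin{assumption}\label{a3}
The communication graph is undirected and connected.
\end{assumption}

The variational GNE $x^*(t)$ is the unique point of $\chi$ with $\langle F^t(x^*(t)),x-x^*(t)\rangle\geq0$ for all $x\in\chi$. The analysis in \cite{LLW} also uses uniformly bounded multipliers. We state this explicitly, in a form weaker than the one used there (see Section \ref{s4}).

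\begin{assumption}\label{a4}
There are $\theta\geq0$ and vectors $y^*(t)\in\R^r_+$ with $\|y^*(t)\|_1\leq\theta$ such that
\begin{equation}\label{kkt}
\langle F^t(x^*(t)),x-x^*(t)\rangle+\langle y^*(t),g(x)\rangle\geq0\qquad\text{for all }x\in\Omega .
\end{equation}
\end{assumption}

Every Karush--Kuhn--Tucker multiplier satisfies (\ref{kkt}), by convexity of $g$ and complementary slackness. If some $\bar x\in\Omega$ has $g(\bar x)\leq-\sigma\mathbf{1}$ with $\sigma>0$, then such multipliers exist, and taking $x=\bar x$ shows that Assumption \ref{a4} holds with $\theta=2n\kappa^2/\sigma$.

As in \cite{LLW}, the regret, the violation and the path length are
\[
\mathcal{R}_i(T)=\sum_{t=1}^T\Big(J_i^t(x_i(t),x_{-i}^*(t))-J_i^t(x^*(t))\Big),\qquad
\mathcal{R}_g(T)=\Big\|\Big[\sum_{t=1}^Tg(x(t))\Big]_+\Big\|,
\]
\[
\Theta_T=\sum_{t=1}^{T-1}\|x^*(t+1)-x^*(t)\| ,
\]
where we omit two boundary terms from $\Theta_T$. We bound two quantities that allow no cancellation between rounds:
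\[
\mathcal{E}(T)=\sum_{t=1}^T\|x(t)-x^*(t)\|,\qquad \mathcal{R}_g^+(T)=\sum_{t=1}^T\big\|[g(x(t))]_+\big\| .
\]
They satisfy $|\mathcal{R}_i(T)|\leq\kappa\mathcal{E}(T)$ and $\mathcal{R}_g(T)\leq\mathcal{R}_g^+(T)$.

\begin{problem}\label{p1}
Player $i$ knows its label, $\Omega_i$, $g_i$ and the constants $n,m,r,b,\kappa,\mu,\ell$. In round $t$ it plays $x_i(t)\in\Omega_i$, then receives the function $J_i^t$, and then sends one word of $b$ bits to each neighbor. How small can the regret and the violation be made?
\end{problem}

\subsection{An online distributed algorithm for GNEs}
A designated player can \emph{broadcast} a word in $n-1$ rounds. The others start with the zero word, and everyone repeatedly forwards the bitwise OR of the words seen so far. All our communication consists of such broadcasts.

Choose $\epsilon\in[0,1]$; the default is $\epsilon=0$. Set
\[
\rho=\frac{n\ell^2}{\mu},\qquad \epsilon_k=\max\{k^{-2},\epsilon\},\qquad K_k=\lceil C_0\Lambda(1/\epsilon_k)\rceil ,
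\]
with $C_0$ from Lemma \ref{l1}. Epoch $k$ consists of $K_k$ rounds and starts at $t_k$, where $t_1=1$ and $t_{k+1}=t_k+K_k$. Throughout epoch $k$, player $i$ plays a point $u_i^k\in\Omega_i$, with $u_i^1$ arbitrary. Meanwhile the players compute $u^{k+1}$ in three steps. Write $\xi=\epsilon_k^2$.

\emph{Step 1 (local models).} Each player rounds the coordinates of $u_i^k$ to the nearest multiples of $\epsilon_k/\sqrt{nm}$ and broadcasts the result $z_i$. Thus $\|z-u^k\|\leq\epsilon_k$. Player $i$ forms
\[
\phi_i(x_i)=J_i^{t_k}(x_i,z_{-i})+\frac\rho2\|x_i-z_i\|^2+\text{const},
\]
with the constant chosen so that $\min_{\Omega_i}\phi_i=0$. Let $\phi(x)=\sum_i\phi_i(x_i)$. Since $\|\nabla_{x_i}J_i^{t_k}(x_i,z_{-i})\|\leq\kappa+\ell$ on $\Omega_i$, both $\phi_i$ and $\|g_i\|$ are bounded there by $H=2\kappa(\kappa+\ell)+\rho(2\kappa+1)^2$.

\emph{Step 2 (search for budgets).} Let $d=n(r+1)$. A point $w\in\R^d$ assigns to each player a budget $w_i=(w_{i0},\dots,w_{ir})$ for its model and its $r$ constraint terms. Define $c(w)=\sum_iw_{i0}$ and
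\[
\mathcal{C}_i=\Big\{w:\ (\phi_i(x_i),g_i(x_i))\leq w_i\text{ for some }x_i\in\Omega_i,\quad \sum_{l=1}^nw_{lj}\leq\xi\text{ for }1\leq j\leq r\Big\}.
\]
This set is closed, convex and known to player $i$. All players maintain the same ellipsoid $E$, initially $2H\sqrt d\,\mathbb{B}$, and the same list of recorded points. Ties are broken by a common rule. With $s_0=\xi^2/(2n^2H)$, they repeat a \emph{stage} as long as $\mathrm{vol}(E)\geq s_0^d$. We describe it in common affine coordinates in which $E=\mathbb{B}$. Let $b_0=(4d^{d+1})^{2d}$.

\begin{itemize}
\item \emph{Stage for $b<b_0$.} Each player broadcasts whether $0\in\mathcal{C}_i$. If all say yes, the point $0$ is recorded and $a$ is the normalized gradient of $c$. Otherwise, the first player who said no finds a unit vector $a'$ with $\langle a',w\rangle\leq0$ on its set. It broadcasts the index of the nearest point $a$ in a fixed $\frac1{2d}$-net of the unit sphere with at most $(5d)^d$ points. In both cases, $E$ becomes the smallest ellipsoid containing $\{w\in\mathbb{B}:\langle a,w\rangle\leq\frac1{2d}\}$.

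\item \emph{Stage for $b\geq b_0$.} Divide $[-1,1]^d$ into $\lfloor b^{1/d}\rfloor^d$ equal closed cubes, and let $\varrho$ be their diameter. Each player broadcasts one word that marks the cubes meeting $\mathcal{C}_i$. Let $\widehat{\mathcal{C}}_i$ be the convex hull of these cubes and $Q=\mathbb{B}\cap\bigcap_i\widehat{\mathcal{C}}_i$. If $Q$ contains balls of radius $\varrho$, record a center $w$ of such a ball with least $c(w)$, and replace $Q$ by $Q\cap\{c\leq c(w)\}$. If $Q$ now has empty interior, end Step 2. Otherwise, $E$ becomes the maximum-volume ellipsoid in $Q$, dilated by the factor $d$ about its center.
\end{itemize}

\emph{Step 3 (next action).} Let $w$ be the recorded point with least $c(w)$, in the original coordinates. Player $i$ chooses $u_i^{k+1}\in\Omega_i$ with $(\phi_i(u_i^{k+1}),g_i(u_i^{k+1}))\leq w_i$ and waits for the epoch to end.

\begin{remark}
Problem \ref{p1} restricts information and communication only. Local computations are exact, and we make no claim about their running time. The lower bound grants algorithms the same freedom.
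\end{remark}

\section{Main results}\label{s3}
We begin with the guarantee for the algorithm, using the convention $1/0=\infty$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, for all $b,T\geq1$ and $\epsilon\in[0,1]$, the algorithm satisfies
\begin{align}
\max_i|\mathcal{R}_i(T)|\leq\kappa\mathcal{E}(T)&\leq C\Big(1+\epsilon T+\Theta_T\Lambda\big(\min\{T,1/\epsilon\}\big)\Big),\label{up1}\\
\mathcal{R}_g(T)\leq\mathcal{R}_g^+(T)&\leq C(1+\epsilon^2T).\label{up2}
\end{align}
The constant $C$ depends only on $n,m,r,\kappa,\mu,\ell,\theta$, and is polynomial in $n,m,r$.

Suppose in addition that the players know $\sigma>0$ and their own blocks of a point $\bar x\in\Omega$ with $g(\bar x)\leq-\sigma\mathbf{1}$. Let them compute $u^k$ as before, but play $(1-\lambda_k)u^k+\lambda_k\bar x$ in epoch $k$, where $\lambda_1=1$ and $\lambda_k=\epsilon_{k-1}^2/(\epsilon_{k-1}^2+\sigma)$ for $k\geq2$. Then $x(t)\in\chi$ for every $t$, and (\ref{up1}) holds with $C$ depending also on $\sigma$.
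\end{theorem}

The lower bound uses a small class of games. An \emph{exchange game} has $m=r=2$, $\Omega_i=[-1,1]^2$, $g_i(x_i)=x_i$ for $i=1,2$, $g_i=0$ for $i\geq3$, and
\begin{equation}\label{exch}
J_i^t(x)=f_i^t(x_i)+\tfrac12\|x_i\|^2 ,
\end{equation}
where each $f_i^t$ is convex, differentiable and $4$-Lipschitz, and $f_i^t=0$ for $i\geq3$. Such a game has a Slater point with $\sigma=2$. It satisfies Assumptions \ref{a1}, \ref{a2} and \ref{a4} with $\mu=\ell=1$, $\kappa=6$ and $\theta=36n$.

\begin{theorem}\label{t2}
For each $n\geq2$ there is $c_n>0$ with the following property. Fix a connected graph, $b,T\geq1$, $P\in[0,T]$, and any algorithm for Problem \ref{p1}, possibly with shared and private randomness. Then there is an exchange game, fixed before play begins, with $\Theta_T\leq P$ and
\[
\E\,\mathcal{R}_1(T)\geq c_n\Big(1+P\,\Lambda\Big(\frac T{1+P}\Big)\Big).
\]
\end{theorem}

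Taking $\epsilon=0$ or $\epsilon=(1+P)/(2T)$ in Theorem \ref{t1} gives the following.

\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a4} hold.\\
(i) Without knowledge of $T$, $\Theta_T$ or $\theta$, the algorithm achieves $|\mathcal{R}_i(T)|=\mathcal{O}(1+\Theta_T\Lambda(T))$ and $\mathcal{R}_g^+(T)=\mathcal{O}(1)$.\\
(ii) Given $T$ and $P\in[0,T]$, it achieves regret of order (\ref{rate}) and $\mathcal{R}_g^+(T)=\mathcal{O}(1+P^2/T)$ on all games with $\Theta_T\leq P$. On any class with fixed constants that contains the exchange games, (\ref{rate}) is the minimax regret up to factors independent of $T$, $P$ and $b$.
\end{corollary}

If $P\leq T^{1-a}$ for a fixed $a>0$, then $\Lambda(T)$ and $\Lambda(T/(1+P))$ have the same order, so the untuned algorithm in (i) is already optimal. Extra bandwidth helps only through $\log(b+1)$. For instance, when $P=\sqrt T$, the minimax regret has order $\sqrt T\log T$ for $b=1$, order $\sqrt T\log T/\log\log T$ for $b=\lceil\log T\rceil$, and order $\sqrt T$ for $b=\lceil T^a\rceil$.

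Four lemmas are needed. The first shows that an epoch is long enough to minimize $\phi$ accurately.

\begin{lemma}\label{l1}
There is $C_0$, depending only on $n,m,r,\kappa,\mu,\ell$ and polynomial in $n,m,r$, such that Steps 1--3 are well defined, take at most $C_0\Lambda(1/\epsilon_k)$ rounds, and give
\[
u^{k+1}\in\chi_\xi,\qquad \phi(u^{k+1})\leq\min_{\chi_\xi}\phi+\xi,\qquad\text{where }\xi=\epsilon_k^2 .
\]
\end{lemma}
\emph{Proof:} See Appendix A.

The second shows that each epoch contracts the distance to the equilibrium. Changes of the multiplier play no role.

\begin{lemma}\label{l2}
Let $q=\sqrt{\rho/(\rho+\mu)}$ and $c_0=1+\sqrt{2/\rho}+\sqrt{2\theta/\rho}$. Then
\[
\|u^{k+1}-x^*(t_k)\|\leq q\|u^k-x^*(t_k)\|+c_0\epsilon_k .
\]
\end{lemma}
\emph{Proof:} See Appendix B.

For the lower bound we use a two-party \emph{tree problem}. Given integers $\beta,K\geq1$, set
\[
B=(80\beta)^2,\qquad h=1200K,\qquad \alpha=\frac1{20B^2},\qquad \delta_0=\frac{\alpha^{4h}}4 .
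\]
In the complete $B$-ary tree of depth $2h$, every internal node has a pointer to one child, and every leaf has a mark in $\{0,1\}$. Bob knows the pointers at even depths, including the root. Alice knows the pointers at odd depths and all marks. All pointers and marks are independent and uniform. Let $S$ be the mark of the leaf reached by following the pointers from the root.

\begin{lemma}\label{l3}
Consider a deterministic protocol with a fixed order of speakers and at most $2K$ messages, each taking at most $2^\beta$ values. Every event $\mathcal{A}$ determined by the messages satisfies
\[
\Pr(\mathcal{A}\mid S=1)-\Pr(\mathcal{A}\mid S=0)\leq0.1 .
\]
\end{lemma}
\emph{Proof:} See Appendix C.

For costs of the form (\ref{exch}), the variational GNE is the minimizer of $\sum_iJ_i^t$ over $\chi$. We also call this minimizer the equilibrium when the $f_i^t$ are not differentiable. The last lemma turns an input of the tree problem into a \emph{tree game}.

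\begin{lemma}\label{l4}
For $0<\delta\leq\delta_0$ there are convex $\frac32$-Lipschitz functions $f_1$, determined by Alice's input, and $f_2$, determined by Bob's input, such that the game (\ref{exch}) and its equilibrium $x^*$ satisfy the following for all $x_1\in\Omega_1$.\\
(i) If $S=0$, then $x^*=0$ and $J_1(x_1)-J_1(x_1^*)\geq-\frac32\|x_1\|$.\\
(ii) If $S=1$, then $\|x^*\|\leq\delta$. The difference $J_1(x_1)-J_1(x_1^*)$ is at least $0.3\delta$ when $\|x_1\|\leq\delta/15$, and at least $-0.7\delta$ otherwise.
\end{lemma}
\emph{Proof:} See Appendix D.

\medskip
\textbf{Proof of Theorem \ref{t1}.}
Let round $T$ lie in epoch $N$. For $k\leq N$, put $e_k=\|u^k-x^*(t_k)\|$, and let $\Delta_k$ be the sum of $\|x^*(t+1)-x^*(t)\|$ over the rounds $t<T$ of epoch $k$. Then $\sum_k\Delta_k=\Theta_T$, and $\|x(t)-x^*(t)\|\leq e_k+\Delta_k$ for $t\leq T$ in epoch $k$. By Lemma \ref{l2},
\begin{equation}\label{rec}
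e_{k+1}\leq qe_k+c_0\epsilon_k+\Delta_k\qquad(k<N).
\end{equation}
The lengths $K_k$ are nondecreasing. For integers $s\geq0$ we have $1/\epsilon_{k+s}\leq(1+s)^2/\epsilon_k$. Hence $\Lambda(1/\epsilon_{k+s})\leq\Lambda(1/\epsilon_k)+2s$ and $K_{k+s}\leq(1+2s)K_k$. Also $\sum_{s\geq1}(1+2s)q^{s-1}\leq3/(1-q)^2$. Unrolling (\ref{rec}) and exchanging the sums gives
\[
\mathcal{E}(T)\leq\sum_{k=1}^NK_k(e_k+\Delta_k)
\leq\frac{3}{(1-q)^2}\Big(K_1e_1+c_0\sum_{k<N}K_k\epsilon_k+K_N\Theta_T\Big)+K_N\Theta_T .
\]
Here $e_1\leq2\kappa\sqrt n$ and $1/(1-q)\leq2(1+n\ell^2/\mu^2)$. Since $K_k\leq1+2C_0(1+\log_2k)$ and $\sum_{k<N}K_k\leq T$,
\[
\sum_{k<N}K_k\epsilon_k\leq\sum_{k\geq1}\frac{K_k}{k^2}+\epsilon T=\mathcal{O}(1+C_0)+\epsilon T .
\]
Finally, $1/\epsilon_N\leq\min\{T,1/\epsilon\}^2$, so $K_N\leq(1+2C_0)\Lambda(\min\{T,1/\epsilon\})$. This proves (\ref{up1}).

By Lemma \ref{l1}, $g(u^k)\leq\epsilon_{k-1}^2\mathbf{1}$ for $k\geq2$. Let $Z$ be the sum of $\epsilon_{k-1}^2$ over all rounds $t\leq T$ outside the first epoch, where $k$ is the epoch of $t$. Then
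\[
Z\leq\sum_{k\geq2}\frac{K_k}{(k-1)^4}+\epsilon^2T=\mathcal{O}(1+C_0)+\epsilon^2T .
\]
Since $\mathcal{R}_g^+(T)\leq n\kappa K_1+\sqrt r\,Z$, we obtain (\ref{up2}).

For the last assertion, the action in epoch $1$ is $\bar x$. In epoch $k\geq2$, convexity gives $g(x(t))\leq\big((1-\lambda_k)\epsilon_{k-1}^2-\lambda_k\sigma\big)\mathbf{1}=0$. The modification increases $\mathcal{E}(T)$ by at most $2\kappa\sqrt n\,(K_1+Z/\sigma)$. \QEDA

\medskip
\textbf{Proof of Theorem \ref{t2}.}
It suffices to bound the expected regret on a finitely supported random game that is independent of the algorithm's coins and always has $\Theta_T\leq P$.

\emph{1) A bound of order $1+P$.} Let $v=(1/2,0)$, $f_1^t(x_1)=-\varsigma_t\langle v,x_1\rangle$ and $f_2^t(x_2)=\langle v,x_2\rangle$. The signs $\varsigma_t$ are independent and uniform in the first $\min\{T,1+\lfloor P\rfloor\}$ rounds and do not change afterwards. Then $x_1^*(t)=\varsigma_tv$, $x_2^*(t)=-v$ and $\Theta_T\leq P$. The regret of player 1 in round $t$ is $\frac12\|x_1(t)-\varsigma_tv\|^2\geq0$. Its mean is at least $1/8$ whenever the sign is fresh, which happens in at least $(1+P)/2$ rounds. Therefore
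\begin{equation}\label{low1}
\E\,\mathcal{R}_1(T)\geq(1+P)/16 .
\end{equation}

\emph{2) Parameters.} Let $\beta=(n-1)b$, and for $K\geq1$ let $p=2^{-K}/15$. By the definition of $\delta_0$, there is $C_1>0$, depending only on $n$, such that $16K/(p\delta_0)\leq(b+1)^{C_1K}$ for all $K,b\geq1$. Choose
\[
K=\max\Big\{0,\Big\lfloor\frac1{C_1}\log_{b+1}\frac T{1+P}\Big\rfloor\Big\}.
\]
Then $\Lambda(T/(1+P))\leq2+C_1(K+1)$. In view of (\ref{low1}), it remains to force expected regret $KP/80$ when $K\geq1$ and $P>0$. Set
\[
N=\lfloor T/K\rfloor,\qquad M=\lfloor Np/2\rfloor,\qquad \delta=\frac P{4M}.
\]
We have $T\geq16K(1+P)/(p\delta_0)$, so $Np\geq8(1+P)/\delta_0$. It follows that $M\geq Np/4$ and $\delta\leq\delta_0$.

\emph{3) The random game.} The \emph{penalty game} has $f_1=4\|\cdot\|$ and $f_2=0$. Its equilibrium is $0$, and the regret of player 1 in it is at least $4\|x_1\|$. Divide the first $NK$ rounds into blocks of length $K$. A block is \emph{active} if fewer than $M$ earlier blocks were special. Using fresh randomness, an active block is made \emph{special} with probability $p$ and \emph{ordinary} otherwise.
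\begin{itemize}
\item In a special block, draw one tree input conditioned on $S=1$, and use its tree game in all $K$ rounds.
\item In an ordinary block, draw one tree input conditioned on $S=0$. In each round, a fair coin chooses between its tree game and the penalty game.
\end{itemize}
All other rounds use the penalty game. The equilibrium is $0$ outside the special blocks, so the path length is at most $2\delta M=P/2$.

To obtain exchange games, replace each $f_i^t$ by its Moreau envelope with a small parameter $\lambda>0$. The envelope is convex, differentiable and $4$-Lipschitz, and lies between $f_i^t-8\lambda$ and $f_i^t$. By strong convexity, each equilibrium moves by at most $\sqrt{32\lambda}$. Fix $\lambda$ so small that the path length grows by at most $P/2$, and the regret of any action sequence changes by at most $KP/80$. We run the algorithm on the smoothed games and evaluate its actions in the unsmoothed ones. It suffices to show that the latter regret has mean at least $KP/40$.

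\emph{4) One round.} Consider the $j$th round of an active block. Condition on all earlier blocks and on all coins of the algorithm. For an arbitrary tree input, consider the run in which the smoothed tree game is used in the first $j-1$ rounds of the block. Let $\mathcal{A}$ be the event that player 1 then chooses $\|x_1\|>\delta/15$, and let $a_s=\Pr(\mathcal{A}\mid S=s)$.

Alice can simulate player 1 in this run while Bob simulates everyone else. This takes $2(j-1)$ messages of at most $\beta$ bits. With one more bit, Alice announces whether $\mathcal{A}$ occurs. Lemma \ref{l3} therefore gives $a_1-a_0\leq0.1$.

If the block is special, the expected regret in this round is at least $\delta(0.3-a_1)$, by Lemma \ref{l4}(ii). If it is ordinary, the action is independent of the current coin. Averaging over that coin and using Lemma \ref{l4}(i) gives regret at least $\frac12(4-\frac32)\|x_1\|\geq\|x_1\|$. The previous $j-1$ coins all chose the tree game with probability at least $2^{1-K}$, independently of the input. Hence $\E\|x_1\|\geq2^{1-K}a_0\delta/15=2pa_0\delta$ in an ordinary block. Since $p\leq1/2$, the expected regret in this round is at least
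\[
p\delta(0.3-a_1)+2(1-p)pa_0\delta\geq p\delta(0.3-a_1+a_0)\geq0.2\,p\delta .
\]

\emph{5) Summation.} Rounds outside active blocks contribute nonnegative regret. The expected number of special blocks is $p$ times the expected number of active blocks. The number of special blocks is distributed as $\min\{M,U\}$, where $U$ is binomial with parameters $N,p$. By Chebyshev's inequality, $\Pr(U<M)\leq4/(Np)\leq1/2$. The total expected regret is thus at least $0.2\,\delta K\cdot M/2=KP/40$. \QEDA

\section{An example}\label{s4}
The following static game can be analyzed by hand. Take $n=2$, $m=r=1$, $\Omega_i=[-1,1]$, $g_i(x_i)=x_i$ and $J_i^t=\frac12(x_i-4)^2$. The variational GNE is $0$, its multiplier is $4$, and $\Theta_T=0$. By Theorem \ref{t1}, our algorithm with $b=1$ and $\epsilon=0$ has bounded regret and bounded cumulative violation. With $\bar x=(-1,-1)$, all its actions are feasible.

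For a nonincreasing learning rate $\gamma=\gamma(t)\in(0,1]$ and stochastic weights $a_{ij}$, the algorithm of \cite{LLW} starts from $y_i(1)=0$ and iterates
\begin{align*}
x_i(t+1)&=(1-\gamma)x_i(t)+\gamma\,\mathrm{Proj}_{[-1,1]}\big[x_i(t)-\gamma\big(x_i(t)-4+\gamma y_i(t)\big)\big],\\
y_i(t+1)&=\Big[(1-\gamma^2)\sum_ja_{ij}y_j(t)+\gamma x_i(t)\Big]_+ .
\end{align*}
Induction gives $\gamma(t)y_i(t)\leq1$. So if $x_i(1)=1$, then $x_i(t)=1$ for all $t$, and $\mathcal{R}_g(T)=2T$. The violation bound (\ref{old}) therefore needs a hypothesis beyond Assumptions \ref{a1}--\ref{a4}. In our notation, its proof treats $\sup_t\|y^*(t)\|/\gamma(t)$ as a constant, which forces the multipliers to vanish with the learning rate. Assumption \ref{a4} asks only that they stay bounded.

\section{Conclusions}\label{s5}
We have shown that the minimax dynamic regret of online distributed GNE seeking over $b$-bit links has order (\ref{rate}). One bit per link and round suffices for regret $\mathcal{O}(1+\Theta_T\log T)$ with bounded cumulative violation, and the logarithm cannot be removed at any fixed bandwidth. Three questions remain. The lower bound uses two shared constraints and costs of large curvature, so a single constraint or uniformly smooth costs may allow a smaller rate. When $P=T^{1-o(1)}$, our optimal tuning uses the ratio $(1+P)/T$. Finally, the optimal dependence on $n$, $m$ and $r$ is not determined.

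\section{Appendix}

\subsection{Proof of Lemma \ref{l1}}
\emph{A cube of good budgets.} Let $x^+$ minimize $\phi$ over $\chi_\xi$, with value $\phi^+$. Take $x^0\in\chi$, $\lambda=\xi/(2nH)$ and $\tilde x=(1-\lambda)x^++\lambda x^0$. Since $0\leq\phi\leq nH$, convexity gives $\phi(\tilde x)\leq\phi^++\xi/2$ and $g(\tilde x)\leq(1-\lambda)\xi\mathbf{1}$. Define
\[
W=\prod_{i=1}^n\Big((\phi_i(\tilde x_i),g_i(\tilde x_i))+[0,s_0]^{r+1}\Big).
\]
As $ns_0=\lambda\xi\leq\xi/2$, we have $W\subset\bigcap_i\mathcal{C}_i$ and $c\leq\phi^++\xi$ on $W$. The cube $W$ has volume $s_0^d$ and lies in the initial ellipsoid.

\emph{Recorded points lie in every $\mathcal{C}_i$.} This is immediate for $b<b_0$. For $b\geq b_0$, in the coordinates of the stage,
\begin{equation}\label{sand}
\mathcal{C}_i\cap\mathbb{B}\subset\widehat{\mathcal{C}}_i\subset\mathcal{C}_i+\varrho\mathbb{B}.
\end{equation}
A recorded point $w$ thus satisfies $w+\varrho\mathbb{B}\subset\mathcal{C}_i+\varrho\mathbb{B}$. Comparing support functions gives $\langle a,w\rangle\leq\sup_{w'\in\mathcal{C}_i}\langle a,w'\rangle$ for every $a$. Since $\mathcal{C}_i$ is closed and convex, $w\in\mathcal{C}_i$.

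\emph{Volume decrease.} For $b<b_0$ we use the shallow-cut formula \cite{BGT}. For a unit vector $a$ and $0\leq s\leq1/d$, the set $\{w\in\mathbb{B}:\langle a,w\rangle\leq s\}$ lies in an ellipsoid whose volume, relative to $\mathbb{B}$, is
\[
\frac{d(1+s)}{d+1}\Big(\frac{d^2(1-s^2)}{d^2-1}\Big)^{(d-1)/2}.
\]
For $s=\frac1{2d}$, this is at most $\exp\big(-\frac1{2(d+1)}+\frac3{8(d+1)}\big)=\exp\big(-\frac1{8(d+1)}\big)$.

For $b\geq b_0$, the final set $Q$ of a stage contains no ball of radius $\varrho$. This is clear if no point was recorded. If $w$ was recorded, a ball of radius $\varrho$ inside $Q\cap\{c\leq c(w)\}$ would have a center with a strictly smaller value of $c$, contrary to the choice of $w$. So the maximum-volume ellipsoid in $Q$ has one semiaxis smaller than $\varrho$, and all its semiaxes are at most $1$. By John's theorem \cite{John}, its dilation by $d$ about its center contains $Q$. The relative volume of this dilation is at most
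\[
d^d\varrho\leq4d^{d+1/2}b^{-1/d}\leq b^{-1/(2d)} .
\]
In both cases, Step 2 terminates.

\emph{Correctness.} Suppose no point with $c\leq\phi^++\xi$ is ever recorded. Then every cut by $c$ retains $W$. A rounded cut retains $\mathcal{C}_i\cap\mathbb{B}$, because $\|a-a'\|\leq\frac1{2d}$. Together with (\ref{sand}), this shows by induction that $W$ lies in every $E$ and every $Q$. Neither stopping condition can then hold, a contradiction. So the point $w$ of Step 3 exists and has $c(w)\leq\phi^++\xi$. It lies in every $\mathcal{C}_i$, which gives $\phi(u^{k+1})\leq c(w)$ and $g(u^{k+1})\leq\xi\mathbf{1}$.

\emph{Number of rounds.} The initial volume is at most $(4H\sqrt d)^d$. Put
\[
V=d\ln\frac{4H\sqrt d}{s_0}=d\ln\frac{8n^2H^2\sqrt d}{\epsilon_k^4}.
\]
For $b\geq b_0$, there are at most $1+2dV/\ln b$ stages, each using $n$ broadcasts. For $b<b_0$, there are at most $1+8(d+1)V$ stages, each using at most $n+\lceil d\log_2(5d)\rceil$ broadcasts, and in this case $\ln(b+1)\leq\ln b_0=\mathcal{O}(d^2\ln d)$. Step 1 uses $\mathcal{O}\big(n+nm\,b^{-1}\log_2(\kappa nm/\epsilon_k)\big)$ broadcasts, and $b\geq\log_2(b+1)$. Each broadcast takes $n-1$ rounds. Since $\Lambda(1/\epsilon_k)\geq\max\{1,\ln(1/\epsilon_k)/\ln(b+1)\}$, the total is at most $C_0\Lambda(1/\epsilon_k)$ with $C_0$ as claimed. \QEDA

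\subsection{Proof of Lemma \ref{l2}}
Drop the time index $t_k$. Let $x^+$ minimize $\phi$ over $\chi_\xi$, let $e=x^+-x^*$, and let $G=(\nabla_{x_i}J_i(x_i^+,z_{-i}))_{i=1}^n$. Since $x^*\in\chi_\xi$, optimality of $x^+$ gives
\begin{equation}\label{opt}
\langle G+\rho(x^+-z),e\rangle\leq0 .
\end{equation}
Assumption \ref{a2}(ii) gives $\|G-F(x^+)\|^2\leq n\ell^2\|x^+-z\|^2=\rho\mu\|x^+-z\|^2$. By Young's inequality,
\[
\langle G-F(x^+),e\rangle\geq-\frac\rho2\|x^+-z\|^2-\frac\mu2\|e\|^2 .
\]
Strong monotonicity, (\ref{kkt}) and $g(x^+)\leq\xi\mathbf{1}$ give $\langle F(x^+),e\rangle\geq\mu\|e\|^2-\theta\xi$. Moreover,
\[
2\langle x^+-z,e\rangle=\|x^+-z\|^2+\|e\|^2-\|z-x^*\|^2 .
\]
Substituting these three relations into (\ref{opt}) yields $(\rho+\mu)\|e\|^2\leq\rho\|z-x^*\|^2+2\theta\xi$. Hence
\[
\|e\|\leq q\|u^k-x^*\|+\epsilon_k+\sqrt{2\theta/\rho}\,\epsilon_k .
\]
Finally, $\phi$ is $\rho$-strongly convex, so Lemma \ref{l1} gives $\|u^{k+1}-x^+\|\leq\sqrt{2/\rho}\,\epsilon_k$. \QEDA

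\subsection{Proof of Lemma \ref{l3}}
For a variable $Z$ with values in a given finite set, let $\KL(Z)$ be the Kullback--Leibler divergence of its law from the uniform law, in nats. We use three standard facts.
\begin{itemize}
\item[(a)] $\KL(Z_1,\dots,Z_l)\geq\sum_i\KL(Z_i)$, and $\KL(Z_1,Z_2)=\KL(Z_1)+\E\,\KL(Z_2\mid Z_1)$.
\item[(b)] Conditioning on a variable with at most $2^\beta$ values raises the mean of $\KL(Z)$ by at most $\beta$, since the increase is a mutual information.
\item[(c)] If $Z$ has $B$ possible values, each has probability at most $\KL(Z)+2/B$. To see this, apply $\E\psi(Z)\leq\KL(Z)+\ln\E_{\mathrm{unif}}e^{\psi}$ to the indicator $\psi$ of that value.
\end{itemize}

We reveal messages and pointers gradually. A \emph{state} consists of the information revealed so far and a node $v$ of even depth, to which the revealed pointers lead. Initially $v$ is the root. A move either reveals the next message or is a \emph{descent}, which reveals the next two pointers on the path and lowers $v$ by two levels. Given the earlier items, each revealed item is a function of one party's input. The two inputs therefore remain independent in every state.

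Let $D_A$ and $D_B$ be the divergences, conditional on the state, of Alice's and Bob's data in the subtree rooted at $v$. Put $D=D_A+D_B$.

\emph{One descent.} Let $\pi$ be the law of Bob's pointer at $v$, and let $\zeta\leq D_B$ be its divergence. For a child $j$ of $v$, let $D_{A,j}$ be the divergence of Alice's data in the subtree rooted at $j$. Let $D_{B,j}$ be that of Bob's data there, given that his pointer is $j$. By (a),
\[
\sum_jD_{A,j}\leq D_A,\qquad \sum_j\pi_jD_{B,j}\leq D_B-\zeta .
\]
Denote values after the descent by primes, and condition on the first pointer being $j$. By the chain rule, $D_A'$ has mean at most $D_{A,j}$. Alice's pointer at $j$ is independent of Bob's data, and by (c) it takes each value with probability at most $D_A+2/B$. Bob's divergences in the subtrees rooted at the children of $j$ sum to at most $D_{B,j}$. So $D_B'$ has mean at most $\min\{1,D_A+2/B\}D_{B,j}$. Averaging over $j$ and applying (c) to $\pi$ gives
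\begin{equation}\label{desc}
\E D_A'\leq\min\{1,\zeta+2/B\}D_A,\qquad \E D_B'\leq\min\{1,D_A+2/B\}(D_B-\zeta).
\end{equation}
We draw two consequences:
\begin{align}
\E D'&\leq2D_AD_B+2D/B\leq D^2/2+2D/B,\label{quad}\\
\E D'&\leq D-\min\{D,1\}/8 .\label{drift}
\end{align}
Inequality (\ref{quad}) follows from $0\leq\zeta\leq D_B$, and it implies (\ref{drift}) for $D\leq1$. For $D>1$, use (\ref{desc}) in three cases. If $\zeta\geq1/4$, the mean decrease is at least $1/4$. If $\zeta<1/4\leq D_A$, it is at least $D_A/2\geq1/8$. If $D_A<1/4$, it is at least $D_B/2\geq3/8$.

\emph{A potential.} Put $\tau=80\beta$, so that $B=\tau^2$. Call a state \emph{clean} if $D\leq\tau^{-2}$. The function
\[
\Psi(s)=8\tau s+2\log_\tau(1+\tau^3s),\qquad s\geq0,
\]
is nonnegative, increasing and concave. We claim that a descent from a state that is not clean satisfies
\begin{equation}\label{pot}
\E\Psi(D')\leq\Psi(\E D')\leq\Psi(D)-1 .
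\end{equation}
If $D\geq1/\tau$, then (\ref{drift}) lowers the linear term by at least $1$. If $\tau^{-2}<D<1/\tau$, then (\ref{quad}) gives $\E D'\leq D/\tau$. The logarithmic term then drops by at least
\[
2\log_\tau\frac{1+\tau^3D}{1+\tau^2D}\geq2\log_\tau\frac\tau2\geq1 .
\]
This proves (\ref{pot}). Summing it, the expected number of descents needed to reach a clean state or a leaf is at most $\Psi(D)$.

\emph{Following the protocol.} The initial state is clean. For each message in turn, reveal it, descend once, and keep descending until the state is clean. Stop altogether if a leaf is reached.

After a message is revealed in a clean state, the listener's divergence is unchanged and at most $1/B$. By (b), the mean of $D$ is at most $2\beta$. By the first inequality in (\ref{quad}), the mean of $D$ after the first descent is at most $8\beta/B\leq1/\tau$. By concavity, each message thus causes at most $1+\Psi(1/\tau)\leq15$ descents in expectation. Reaching a leaf takes $h$ descents, so by Markov's inequality it happens with probability at most $30K/h=1/40$.

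In every other final state, all messages are known and $D\leq\tau^{-2}$. By independence, $D$ is the divergence of all data in the subtree at $v$. The bit $S$ is a function of these data and is unbiased under the uniform law. Pinsker's inequality gives $|\Pr(S=1\mid\text{state})-\frac12|\leq1/\tau$. Therefore, with $I_{\mathcal{A}}$ the indicator of $\mathcal{A}$,
\[
\Pr(\mathcal{A}\mid S=1)-\Pr(\mathcal{A}\mid S=0)=2\,\E\big[I_{\mathcal{A}}(2S-1)\big]\leq2\Big(\frac1{40}+\frac2\tau\Big)\leq0.1 .
\]
\QEDA

\subsection{Proof of Lemma \ref{l4}}
\emph{Placing the leaves in the plane.} Identify the leaves with strings $\omega\in\{0,\dots,B-1\}^{2h}$. Let $\omega^*$ be the leaf reached by the pointers. With indices running from $1$ to $2h$, define
\[
X(\omega)=\sum_j\alpha^j\omega_j,\qquad
Y(\omega)=\frac12\sum_{i,j}G_{ij}\omega_i\omega_j,\qquad
G_{ij}=(-1)^{\min\{i,j\}+1}\alpha^{i+j},
\]
\[
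p_\omega=(1+X(\omega),\,1+Y(\omega)),\qquad \nu=\sum_i(-1)^{i+1}\alpha^i\omega_i^* .
\]
Since $B\geq6400$, the numbers $|X|$, $|Y|$, $|\nu|$ and $\delta$ are at most $10^{-4}$.

Let $L(p)=\langle(-\nu,1),p-p_{\omega^*}\rangle$. For $\omega\neq\omega^*$, put $v=\omega-\omega^*$ and let $l$ be its first nonzero position. When $L(p_\omega)$ is expanded, the terms $\omega_i^*v_j$ with $i\leq j$ cancel, leaving
\[
L(p_\omega)=\frac12\sum_{i,j\geq l}G_{ij}v_iv_j+\sum_{i>j\geq l}\big(G_{ij}-(-1)^{i+1}\alpha^{i+j}\big)\omega_i^*v_j .
\]
The term $i=j=l$ has sign $(-1)^{l+1}$ and size at least $\alpha^{2l}/2$. All other terms together have size at most
\[
\tfrac32B^2\alpha^{2l}\big((1-\alpha)^{-2}-1\big)\leq\tfrac92B^2\alpha^{2l+1}\leq\alpha^{2l}/4 .
\]
Since $\alpha^{2l}/4\geq\delta_0\geq\delta$, we conclude that
\begin{equation}\label{sep}
L(p_\omega)\geq\delta\quad\text{if $l$ is odd},\qquad L(p_\omega)\leq-\delta\quad\text{if $l$ is even}.
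\end{equation}

\emph{The costs.} Let $\mathcal{L}_A$ be the set of leaves whose path follows Alice's pointer at each of her nodes on that path. Define $\mathcal{L}_B$ likewise for Bob. Both sets contain $\omega^*$. Any other leaf of $\mathcal{L}_A$ first differs from $\omega^*$ at an odd position, and any other leaf of $\mathcal{L}_B$ at an even position. With $s_\omega$ the mark of $\omega$, set
\[
\mathcal{P}_A=\mathrm{conv}\{p_\omega+(0,\delta s_\omega):\omega\in\mathcal{L}_A\},\qquad
\mathcal{P}_B=\mathrm{conv}\{p_\omega:\omega\in\mathcal{L}_B\},
\]
\[
f_1(x_1)=\max\Big\{-\delta,\ \max_{p\in\mathcal{P}_A}\langle-p,x_1\rangle\Big\},\qquad
f_2(x_2)=\max_{p\in\mathcal{P}_B}\langle-p,x_2\rangle .
\]
Each function depends on one party's input only. Both polygons lie in $[0.99,1.01]^2$. So both functions are convex and $\frac32$-Lipschitz, and they vanish at $0$. In particular,
\begin{equation}\label{floor}
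J_1(x_1)\geq-\min\{\delta,\tfrac32\|x_1\|\}.
\end{equation}

(i) If $S=0$, the positive vector $p_{\omega^*}$ lies in both polygons. On $\chi$ we then have $f_1(x_1)+f_2(x_2)\geq-\langle p_{\omega^*},x_1+x_2\rangle\geq0$. Hence $x^*=0$, and (\ref{floor}) gives the claim.

(ii) If $S=1$, then (\ref{sep}) gives $L\geq\delta$ on $\mathcal{P}_A$ and $L\leq0$ on $\mathcal{P}_B$. Let $(p_A,p_B)\in\mathcal{P}_A\times\mathcal{P}_B$ be a closest pair, and put $u=p_A-p_B$. The two points associated with $\omega^*$ show that $\|u\|\leq\delta$, while $u_2-\nu u_1\geq\delta$. Thus $u_2\geq(1-10^{-4})\delta$ and $|u_1|\leq0.02\delta$, so
\[
0.9\delta\leq\langle p_A,u\rangle\leq1.5\delta .
\]
Because the pair is closest, $p_A$ minimizes $\langle\cdot,u\rangle$ on $\mathcal{P}_A$ and $p_B$ maximizes it on $\mathcal{P}_B$. It follows that
\[
f_1(u/2)=-\langle p_A,u\rangle/2>-\delta,\qquad -p_A\in\partial f_1(u/2),\qquad -p_B\in\partial f_2(-u/2).
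\]
For $y=(p_A+p_B)/2\geq0$, this gives $-y\in\partial J_1(u/2)$ and $-y\in\partial J_2(-u/2)$. These are the optimality conditions for the constraint $x_1+x_2\leq0$ with multiplier $y$. Therefore $x^*=(u/2,-u/2,0,\dots,0)$ and $\|x^*\|\leq\delta$. Moreover, $J_1(x_1^*)\leq-0.45\delta+\delta^2/8\leq-0.4\delta$. Together with (\ref{floor}), this proves (ii). \QEDA

\end{document}
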